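# The price of choosing the order in learning and forecasting the first derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative estimators for equally spaced data depend on a polynomial order and a window, which must be chosen without knowing the smoothness of the mean function. We determine the worst-case price of unknown smoothness, up to powers of $\log n$, at interior, boundary and outside points. The errors are Gaussian with known variance, and the mean function and its derivative are bounded. A smoothness class is any convex symmetric set of such functions that is closed under zooming in on subintervals. Let $\delta\le1$ be the distance from the target point to the design interval, and let $1/n\le R\le1$. Over the union of all classes whose own minimax mean square error is at most $R$, the minimax error is $\min\{1,R(1+n\delta^3R)\}$ up to logarithmic factors, and one estimator attains it for all $R$. At interior and boundary points, a single local polynomial procedure is therefore nearly minimax on every class. At a fixed forecasting horizon, a risk $n^{-\gamma}$ with $1/2<\gamma<1$ becomes $n^{-(2\gamma-1)}$ in the worst case. This loss already arises from two fixed classes, along a subsequence of sample sizes. For two non-nested convex domains of analyticity, we find the exact exponent of the loss along all sample sizes.

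**Keywords:** Adaptive estimation; Boundary problem; Equally spaced design; Extrapolation; Nonparametric derivative estimation

## 1. Introduction

Suppose that we observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1}$$

where the errors are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is known. The target is the first derivative $m'(x)$ at a point $x\in[0,2]$. We call $\delta=\max(x-1,0)$ the horizon. It is zero for interior and boundary points and positive for outside points.

Local polynomial regression [1] estimates $m'(x)$ once an order and a window have been chosen. Charnigo et al. [2] and Murin and Ercan [3] tuned derivative estimators by estimating their risk. Wang et al. [4] studied interior, boundary and outside points together. They found that high orders help with oscillatory functions, and they proposed to select the order and the window jointly from the data. They analyzed forecasting for order one only. Their work raises a basic question: can a data-driven method do as well as the best order and window, and does the answer depend on where $x$ lies?

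Inside the design interval, much is known for particular scales of classes. Adaptation over Hölder classes costs a logarithmic factor [5,6], and Lepski and Levit [7] treated infinitely differentiable functions. Goldenshluger and Lepski [8] gave a general rule for selecting among kernels, with constants that depend on their $L^1$ norms. These norms can be a power of $n$ for forecasting kernels. Juditsky and Nemirovski [9] and Harchaoui et al. [10] competed with the best time-invariant filter, at the cost of a power of its normalized norm.

For outside points, Demanet and Townsend [11] obtained optimal rates when $m$ is analytic in a known ellipse; see Trefethen [12] for other domains. Pfister and Bühlmann [13] derived extrapolation bounds from an assumption on a derivative of given order. In an abstract setting, Cai and Low [14] showed that adaptation between two convex classes is governed by a between-class modulus of continuity, and that its cost can be a power of $n$. That modulus has to be evaluated separately for each pair of classes.

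We bound it for all pairs at once. Besides convexity, symmetry and boundedness, we use only the fact that zooming in does not make a function less smooth. If a class has minimax risk $R\ge1/n$, our estimator does not need to know the class and has risk at most

$$R\,(1+n\delta^3R)\tag{2}$$

up to logarithmic factors. As a bound in terms of $R$, this cannot be improved until it reaches the trivial level one.

To interpret (2), note that $(n\delta^3)^{-1}$ is the order of the variance of a slope fitted on a window of length $\delta$. In these units, an optimal risk $a\ge1$ becomes $a^2$. Thus unknown smoothness squares the amplification of noise by the forecast. To our knowledge, both this law and its special case $\delta=0$ are new in this generality.

Section 2 defines the classes and the benchmark. Section 3 treats interior and boundary points. Section 4 gives the upper and lower bounds for outside points, and Section 5 discusses their scope. All proofs are in the Appendices.

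## 2. Smoothness classes and the linear oracle

Put $\Omega=[0,\max(1,x)]$ and

$$\mathcal M=\{m\in C^1(\Omega):\ |m|\le1,\ |m'|\le1\}.$$

Any other known bound reduces to this one by rescaling $\sigma$. For $\mathcal F\subset\mathcal M$, the minimax risk is

$$\mathrm{Risk}_n(\mathcal F)=\inf_{\hat d}\ \sup_{m\in\mathcal F}E\{\hat d-m'(x)\}^2,$$

where $\hat d$ ranges over all estimators.

Throughout, $D=\lceil3\log n\rceil$ and $n\ge n_0(\sigma)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\sigma$. We write $a\lesssim b$ if $a\le C(\log n)^Kb$ for an absolute constant $K$. In particular, such bounds are uniform in $x$.

A *zoom* is an affine map $A(s)=a+us$ with $0\le u\le1$ and $A(\Omega)\subset\Omega$.

**Definition 1.** A *smoothness class* is a nonempty convex set $\mathcal F\subset\mathcal M$ such that $-m\in\mathcal F$ and $m\circ A\in\mathcal F$ for every $m\in\mathcal F$ and every zoom $A$.

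Any collection of bounds on Hölder seminorms or $L^q$ norms ($q\ge1$) of derivatives defines a smoothness class. This covers Hölder, Sobolev, Gevrey and Denjoy–Carleman balls. Bounded band-limited functions, and bounded analytic functions on a convex domain, give further examples.

For weights $w\in\mathbb R^n$, let $B_w(f)=f'(x)-\sum_iw_if(x_i)$. Our benchmark for an individual function is

$$R_n(m)=\max\Big[\frac1n,\ \min_{w}\Big\{\sup_AB_w(m\circ A)^2+\sigma^2\|w\|_2^2\Big\}\Big].\tag{3}$$

This is the risk of an oracle who knows $m$ and picks the best linear estimator that works for all its zooms. Taking $w=0$ shows that $R_n(m)\le1$.

Zooming does not increase $\|m^{(p+1)}\|_\infty$. Hence the minimum in (3) is at most the usual bias–variance bound, based on this norm, of every local polynomial estimator of any order $p$ and any window. It is also controlled by the minimax risk of every class that contains $m$. This follows from the next lemma, a form of the results of Ibragimov and Khasminskii [15] and Donoho [16].

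**Lemma 1.** *Let $\mathcal F$ be a smoothness class, and put $\omega=\sup\{|m'(x)|:m\in\mathcal F,\ \sum_im(x_i)^2\le\sigma^2\}$. Then $c\,\omega^2\le\mathrm{Risk}_n(\mathcal F)\le2\omega^2$, and*

$$R_n(m)\le C\max\{\mathrm{Risk}_n(\mathcal F),1/n\}\qquad\text{for all }m\in\mathcal F.$$

For $n^{-1/2}\le r\le1$, we use the notation

$$\mathcal M_r=\{m\in\mathcal M:R_n(m)\le r^2\},\qquad h=(nr^2)^{-1/3},\qquad\Lambda=1+(n\delta^3r^2)^{1/2}.\tag{4}$$

Here $h$ is the window at which a fitted slope has standard deviation of order $r$, and $\Lambda$ is the amplification factor.

## 3. Derivative learning for interior and boundary points

### 3.1. Local polynomial approximation

The weights in (3) may be irregular and spread over the whole design. Their existence nevertheless forces $m$ to be close to a polynomial near $x$. Define the nested windows

$$\Omega_\theta=\{x+\theta(s-x):s\in\Omega\},\qquad0<\theta\le1.$$

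Put $c_0=\min\{1/2,(\sigma/10)^{2/3}\}$ and $\theta_r=\max(\delta,c_0h)/(256D)$.

**Lemma 2.** *Let $x\in[0,2]$ and $f\in\mathcal M_r$. There is a polynomial $Q$ of degree less than $D$ such that $|f'-Q|\le CDr$ on $\Omega_{\theta_r}$.*

### 3.2. Selection of tuning parameters

Let $x\in[0,1]$. By Lemma 2, we can fix the order at $D$ and select only the window. For $\theta\in\{1,1/2,1/4,\dots\}$ with $\theta\ge n^{-1/2}$, fit a polynomial of degree $D$ by least squares to the observations in $\Omega_\theta$. Let $\hat d_\theta$ be its derivative at $x$, and put $s_\theta=12\sigma D^3(n\theta^3)^{-1/2}$.

Following Lepski [5], let $\hat\theta$ be the largest grid value $\theta$ such that

$$|\hat d_\theta-\hat d_{\theta'}|\le6\sqrt D\,s_{\theta'}\quad\text{for all grid values }\theta'\le\theta.$$

The estimator $\hat d_{\rm in}$ is $\hat d_{\hat\theta}$ truncated to $[-1,1]$.

**Theorem 1.** *Assume model (1). For every $x\in[0,1]$ and every $m\in\mathcal M$,*

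$$E\{\hat d_{\rm in}-m'(x)\}^2\le C(\log n)^{10}R_n(m).$$

*Hence, on every smoothness class $\mathcal F$, the maximal risk of $\hat d_{\rm in}$ is at most $C(\log n)^{10}\max\{\mathrm{Risk}_n(\mathcal F),1/n\}$.*

Lemma 2 and Theorem 1 are proved in Appendix B. The theorem includes the endpoints, where the windows are one-sided. The boundary may increase the minimax risk, but the cost of adaptation there remains logarithmic.

## 4. Derivative forecasting for outside points

### 4.1. A data-driven forecaster

Let $1<x\le2$. We use a multiscale constraint on the residuals, as in Nemirovski [17] and Davies and Kovac [18]. Call $f$ *feasible* if

$$\Big|\sum_{i=j}^k\{Y_i-f(x_i)\}\Big|<2\sigma\sqrt{D(k-j+1)}\quad\text{for all }1\le j\le k\le n.\tag{5}$$

Among the levels $r\in\{1,1/2,1/4,\dots\}$ with $r\ge n^{-1/2}$, find the smallest for which $\mathcal M_r$ has a feasible member $\hat f$, and set $\hat d_{\rm out}=\hat f'(x)$. If there is no such level, set $\hat d_{\rm out}=0$.

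To make the rule measurable, fix a sequence in each $\mathcal M_r$ that is dense in the supremum norm, and let $\hat f$ be its first feasible member. This loses nothing, because (5) is an open condition.

**Theorem 2.** *Assume model (1). For every $0<\delta\le1$ and every $m\in\mathcal M$,*

$$E\{\hat d_{\rm out}-m'(x)\}^2\lesssim R_n(m)\{1+n\delta^3R_n(m)\}.$$

The difficulty is that $m$ and $\hat f$ may be forecast well by unrelated weights, each of which fails on the other function. The following deterministic inequality resolves it.

**Proposition 1.** *Let $0<\delta\le1$, $f_1,f_2\in\mathcal M_r$ and $g=f_1-f_2$. If $|\sum_{i=j}^kg(x_i)|\le4\sigma\sqrt{D(k-j+1)}$ for all $j\le k$, then $|g'(x)|\lesssim\Lambda r$.*

Both results are proved in Appendix C. The proof merges two forecasters into one that works for both functions. Kernels are usually merged by convolution, as in [8], but for long windows this would require observations to the left of zero. We instead apply the two forecasters to the two arguments of a divided difference. This imitates interpolation on the union of two sets of nodes, and it needs no additional data.

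### 4.2. The price of selecting the order

The bound of Theorem 2 is already forced by a choice between two polynomial orders.

**Theorem 3.** *Let $0<\delta\le1$, $R\le1$ and $n\delta^3R\ge1$. There are $L>0$ and an integer $p\le D\delta^{-1/2}$, depending on $(n,\delta,R)$, with the following property. On the smoothness classes*

$$\mathcal F_1=\{m\in\mathcal M:m'\text{ is }L\text{-Lipschitz}\},\qquad\mathcal F_2=\{m\in\mathcal M:m\text{ is a polynomial of degree}\le p\},$$

*least squares forecasts of orders $1$ and $p$, respectively, have maximal risk $\lesssim R$. However,*

$$\mathrm{Risk}_n(\mathcal F_1\cup\mathcal F_2)\ge\tfrac1{64}\min\{1,n\delta^3R^2\}.$$

Let $\mathcal S_n(R)$ be the union of all smoothness classes $\mathcal F$ with $\mathrm{Risk}_n(\mathcal F)\le R$. Theorems 1–3 combine into our main result.

**Corollary 1.** *For all $x\in[0,2]$ and $1/n\le R\le1$,*

$$\min\{1,R(1+n\delta^3R)\}\ \lesssim\ \mathrm{Risk}_n(\mathcal S_n(R))\ \lesssim\ \min\{1,R(1+n\delta^3R)\}.$$

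*The upper bound is attained for all $R$ by $\hat d_{\rm in}$ if $\delta=0$, and by $\hat d_{\rm out}$ if $\delta>0$. For fixed $\delta>0$ and $0<\gamma\le1$, the risk $\mathrm{Risk}_n(\mathcal S_n(n^{-\gamma}))$ tends to zero if $\gamma>1/2$ and stays bounded away from zero if $\gamma<1/2$.*

The proofs are in Appendix D. Table 1 lists the resulting rates.

**Table 1.** Minimax risk over $\mathcal S_n(n^{-\gamma})$, up to logarithmic factors.

| Target point | Risk |
|---|---|
| Interior or boundary | $n^{-\gamma}$ |
| Outside, $\delta\le n^{-(1-\gamma)/3}$ | $n^{-\gamma}$ |
| Outside, $\delta=n^{-a}$ with $0<a<(1-\gamma)/3$ | $\min\{1,n^{-(2\gamma+3a-1)}\}$ |
| Outside, $\delta$ fixed | $\min\{1,n^{-(2\gamma-1)}\}$ |

### 4.3. Fixed classes

The classes in Theorem 3 change with $n$. The next two theorems show that a polynomial loss persists for classes that do not.

**Theorem 4.** *Fix $0<\delta\le1$ and $1/2<\gamma<1$. There are two fixed smoothness classes, each defined by a sequence of bounds on supremum norms of derivatives, and a sequence $n_j\to\infty$, such that*

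$$\max_{k=1,2}\mathrm{Risk}_{n_j}(\mathcal F_k)\le n_j^{-\gamma+o(1)},\qquad\mathrm{Risk}_{n_j}(\mathcal F_1\cup\mathcal F_2)\ge n_j^{-(2\gamma-1)-o(1)}.$$

Now fix $x\in(1,2]$. Call $U\subset\mathbb C$ *admissible* if it is open, bounded, convex and symmetric about the real axis, and contains $[0,x]$. Let $\mathcal A(U)$ consist of the functions in $\mathcal M$ that extend holomorphically to $U$ with modulus at most one. Every zoom maps $U$ into itself, so $\mathcal A(U)$ is a smoothness class.

Let $\phi_U$ be the harmonic function on $U\setminus[0,1]$ with boundary values $1$ on $[0,1]$ and $0$ on $\partial U$. Put $\gamma(U)=\phi_U(x)$.

**Theorem 5.** *For admissible $U_1$ and $U_2$, as $n\to\infty$,*

$$\mathrm{Risk}_n\big(\mathcal A(U_1)\cup\mathcal A(U_2)\big)=n^{-\gamma(U_1\cap U_2)+o(1)}.$$

*If neither domain contains the other, then $\gamma(U_1\cap U_2)<\min\{\gamma(U_1),\gamma(U_2)\}$.*

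The case $U_1=U_2$ is the familiar harmonic measure exponent of analytic continuation [11,12]. For non-nested domains, Theorem 5 shows that every forecaster loses a power of $n$ on at least one of the two classes. Theorems 4 and 5 are proved in Appendix E.

## 5. Discussion

The answer to the question of Section 1 depends on the location of the target. Up to the boundary, and for horizons below $h$, a data-driven method nearly matches the best order and window in the sense of (3). Beyond that horizon, the worst-case price is the factor $n\delta^3R$.

The lower bound concerns pairs of classes, so it does not rule out adaptation within a restricted family, such as a nested one. The two functions used to prove Theorem 3 agree on the whole design interval. No form of validation on past data can therefore tell them apart.

Our results are theoretical. The logarithmic powers are not optimized, and we give no efficient algorithm for $\hat d_{\rm out}$. The proof of Theorem 2 is unchanged if the minimum in (3) is restricted to a finite list of weights containing zero, such as the local polynomial forecasters. The search for $\hat f$ then consists of finitely many convex feasibility problems.

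One question remains open: what is the worst exponent for two fixed classes whose risks are $n^{-\gamma+o(1)}$ along all sample sizes? Theorem 2 bounds the loss in this case, and Theorem 5 evaluates it for analytic classes.

## Appendix A. Tools and proof of Lemma 1

**Two-point bound.** If $\sum_i\{f_1(x_i)-f_2(x_i)\}^2\le4\sigma^2$, then every estimator has risk at least $c\{f_1'(x)-f_2'(x)\}^2$ at $f_1$ or at $f_2$ [19, Chapter 2]. If the two functions agree on the design, one may take $c=1/4$.

**Duality.** Let $\pi$ be a seminorm on a vector space $V$, and let $J$ map $V$ linearly into a normed space. Suppose that a linear functional $F$ satisfies $|F(g)|\le a\pi(g)+b\|Jg\|$. Then there is a functional $\kappa$ of norm at most $b$ such that

$$|F(g)-\kappa(Jg)|\le a\pi(g)\quad\text{for all }g\in V.\tag{A.1}$$

To see this, extend $F$ from the graph of $J$ to the product space by the Hahn–Banach theorem.

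**Polynomial inequalities.** Let $Q$ have degree at most $p$, where $p\ge1$. Write $\|Q\|_I$ for its supremum norm on an interval $I$, and $T_p$ for the Chebyshev polynomial. The inequalities of Markov and Chebyshev [20] state that

$$\|Q'\|_I\le\frac{2p^2}{|I|}\|Q\|_I,\qquad|Q(t)|\le T_p\Big(1+\frac{2d}{|I|}\Big)\|Q\|_I\le e^{2p\sqrt{d/|I|}}\|Q\|_I,\tag{A.2}$$

where $d$ is the distance from $t$ to $I$. By the first inequality, $|Q|\ge\|Q\|_I/2$ on a subinterval of length $|I|/(4p^2)$. Therefore

$$\|Q\|_I\le\frac{8p^2}{|I|}\int_I|Q|,\qquad\|Q\|_I^2\le\frac{32p^2}{n|I|}\sum_{x_i\in I}Q(x_i)^2,\tag{A.3}$$

where the second bound requires $I\subset[0,1]$ and $n|I|\ge8p^2$.

Under these conditions, consider the least squares estimator of $m'(x)$ of order $p$ on $I$. Its weights have norm $\sup_Q|Q'(x)|/\{\sum_{x_i\in I}Q(x_i)^2\}^{1/2}$. If $d$ is the distance from $x$ to $I$, it follows that

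$$\|w\|_2\le12p^3\,T_p(1+2d/|I|)\,(n|I|^3)^{-1/2}.\tag{A.4}$$

**The zoom inequality.** Let $f\in\mathcal M_r$, and let $w$ attain the minimum in (3). Then $\|w\|_2\le r/\sigma$. Whenever $s\mapsto t+u(s-x)$ is a zoom, we have

$$\Big|uf'(t)-\sum_jw_jf\big(t+u(x_j-x)\big)\Big|\le r.\tag{A.5}$$

**Averaging over zooms.** Let $u$ be the sum of a constant $u_0$ and $D$ independent uniform variables on $[0,b/D]$. We call this the *smooth law* on $[u_0,u_0+b]$. Put $S_vf(t)=E_uf(t+uv)$.

The $D$th derivative of $S_vf$ is a $D$th difference of $f$ with step $bv/D$, divided by $(bv/D)^D$. For $|f|\le1$, it is therefore bounded by $\{2D/(b|v|)\}^D$. Taylor's formula, together with $D!\ge(D/e)^D$ and $e/8\le1/e$, gives the following fact.

> **(S)** Let $|f|\le1$. Let $S$ be a signed mixture, of total absolute weight $M$, of translates of functions $S_vf$ with $|v|\ge\ell$. On any interval of length at most $b\ell/16$ where $S$ is defined, it is within $Me^{-D}$ of a polynomial of degree less than $D$.

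**Proof of Lemma 1.** The two-point bound for $\pm m$ gives $\mathrm{Risk}_n(\mathcal F)\ge c\omega^2$. Let $\pi$ be the gauge of $\mathcal F$ on its linear span, and put $Jg=(g(x_i))_{i\le n}$. By scaling, $|g'(x)|\le\omega\{\pi(g)+\|Jg\|_2/\sigma\}$.

By (A.1), there is $w$ with $\sigma\|w\|_2\le\omega$ and $|B_w|\le\omega$ on $\mathcal F$. This linear estimator has risk at most $2\omega^2$ on $\mathcal F$. Since $\mathcal F$ contains the zooms of its members, $R_n(m)\le\max(1/n,2\omega^2)$ for $m\in\mathcal F$. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 2.** Put $\ell=\max(\delta,c_0h)$ and $b=1/(8D)$. Let $u$ have the smooth law on $[b,2b]$, with mean $\bar u$. If $t\in\Omega_\theta$ and $s\in\Omega$, then $t+u(s-x)\in\Omega_{\theta+2b}$. Hence (A.5) applies to every $t\in\Omega_{1/2}$.

Let $N=\{j:|x_j-x|<\ell\}$. If $N$ is nonempty, then $\ell=c_0h\le1/2$, and we can choose $s_*\in\Omega$ with $|s_*-x|=\ell$. If $N$ is empty, the terms involving $s_*$ below are absent. Averaging (A.5) over $u$ gives

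$$f'=\mathcal Kf'+S+\xi\quad\text{on }\Omega_{1/2},\qquad|\xi|\le r/b,\tag{B.1}$$

where

$$\mathcal K\varphi(t)=\frac1{\bar u}\sum_{j\in N}w_jE_u\Big[u\int_{s_*}^{x_j}\varphi\big(t+u(s-x)\big)\,ds\Big],$$

$$S=\frac1{\bar u}\Big[\sum_{j\notin N}w_jS_{x_j-x}f+\Big(\sum_{j\in N}w_j\Big)S_{s_*-x}f\Big].$$

The operator $\mathcal K$ is a signed mixture of translations, and it vanishes if $N$ is empty. Otherwise $|N|\le3n\ell$, so its total absolute weight is at most

$$2\ell\sum_{j\in N}|w_j|\le2\ell\sqrt{3n\ell}\,\frac r\sigma=\frac{2\sqrt3\,c_0^{3/2}}\sigma\le\frac1e.$$

Starting in $\Omega_{1/4}$, any $D$ of these translations stay in $\Omega_{1/2}$. We may therefore iterate (B.1) to obtain

$$f'=\mathcal K^Df'+\sum_{l<D}\mathcal K^l\xi+\sum_{l<D}\mathcal K^lS\quad\text{on }\Omega_{1/4}.$$

The first two terms together are at most $e^{-D}+2r/b\le CDr$ in absolute value. The last term is a mixture as in (S), with total weight at most $2\|w\|_1/b\le CD\sqrt n\,r$. The interval $\Omega_{\theta_r}$ lies in $\Omega_{1/4}$ and has length at most $2\theta_r=b\ell/16$. Since $e^{-D}\le n^{-3}$, fact (S) completes the proof. ∎

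**Proof of Theorem 1.** Put $r^2=R_n(m)$. Since $h\ge n^{-1/3}$, there is a grid value $\theta_*\in(\theta_r/2,\theta_r]$. By (A.4), the standard deviation of $\hat d_\theta$ is at most $s_\theta$. Moreover,

$$cD^{9/2}r\le s_{\theta_*}\le CD^{9/2}r.$$

Let $\theta\le\theta_*$. By Lemma 2, on $\Omega_\theta$ the function $m$ is a polynomial of degree at most $D$ plus a remainder $\xi$, with $|\xi'|\le CDr$ and $|\xi|\le CDr\theta$. By (A.4), the weights of $\hat d_\theta$ have $\ell^1$ norm at most $CD^3/\theta$. The absolute bias is therefore at most $CD^4r$, which is at most $s_\theta$ for $n\ge n_0$.

With probability at least $1-2De^{-2D}$, every $\hat d_\theta$ is within $2\sqrt D\,s_\theta$ of its mean. On this event, $|\hat d_\theta-m'(x)|\le3\sqrt D\,s_\theta$ for all $\theta\le\theta_*$. Thus $\theta_*$ satisfies the selection criterion, and $\hat\theta\ge\theta_*$. Consequently,

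$$|\hat d_{\hat\theta}-m'(x)|\le9\sqrt D\,s_{\theta_*}\le CD^5r.$$

Truncation does not increase the error and bounds it by $2$. The complementary event therefore contributes at most $1/n\le r^2$ to the risk. The statement about classes follows from Lemma 1. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

In this appendix, $x=1+\delta$ and $\eta=D^{-4}$. Define the window

$$W=\begin{cases}[0,1],&\delta>D^{-8},\\ [1-2D^7\delta,\,1],&\delta\le D^{-8}.\end{cases}$$

Then $\delta\le|W|\lesssim\delta$. We first convert the oracle weights into a forecaster of function values that uses only $W$.

**Lemma 3.** *Let $\delta\ge1/n$, $f\in\mathcal M_r$ and $1\le y\le x-2\eta\delta$. There is a function $\kappa$ on $W$, with $\int_W\kappa=1$ and $\|\kappa\|_\infty\lesssim\Lambda/\delta$, such that*

$$\Big|f(A(y))-\int_W\kappa(s)f(A(s))\,ds\Big|\lesssim r\delta\quad\text{for every zoom }A.\tag{C.1}$$

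**Proof.** Let $g=\sum_kc_k\,f\circ A_k$ be a finite combination of zooms with $\sum_k|c_k|\le1$. A composition of zooms is a zoom. Hence $g\in\mathcal M$, and $g$ satisfies (A.5) with the weights of $f$. We claim that

$$|g(y)|\lesssim\mathcal E:=r\delta+\frac\Lambda\delta\int_W|g|.\tag{C.2}$$

*Case 1: $\delta>D^{-8}$.* For $t\in[1/2,y]$, apply (A.5) with $u=(1-\eta)t/x\ge1/5$. The evaluation points are $t\alpha_j$, where

$$\alpha_j=\eta+(1-\eta)x_j/x\in[\eta,(1+\eta\delta)/x].$$

They lie in $[0,1]$, because $y\le x-2\eta\delta$ and $x\le2$. Integrating over $t$ gives

$$\int_{1/2}^y|g'|\le10r+\frac{5\|w\|_1}\eta\int_0^1|g|.$$

Also $|g(y)|\le2\int_{1/2}^1|g|+\int_{1/2}^y|g'|$. Since $\delta>D^{-8}$ and $\|w\|_1\le\sqrt n\,r/\sigma\lesssim\Lambda$, we obtain (C.2).

*Case 2: $\delta\le D^{-8}$.* Put $J=[1-D^2\delta,y]$, and let $u$ have the smooth law on $[1-2\eta,1-\eta]$. For $t\in J$ we have $ux\le1-\eta+\delta\le t\le x$, so (A.5) applies. Average it over $u$, and split the sum according to whether $x-x_j<D^7\delta$.

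For the near indices, every evaluation point lies in $W$, since

$$1-D^2\delta-D^7\delta\le t+u(x_j-x)\le y-(1-2\eta)\delta\le1.$$

Their weights have $\ell^1$ norm $\lesssim\sqrt{n\delta}\,r\le\Lambda/\delta$. The near part therefore has $L^1(J)$ norm $\lesssim(\Lambda/\delta)\int_W|g|$.

For the far indices, apply (S) with $b=\eta$ and $\ell=D^7\delta$. This is allowed because $|J|\le2D^2\delta\le b\ell/16$. On $J$, the far part is within $\|w\|_1e^{-D}\le Cr$ of a polynomial of degree less than $D$.

Integrating the averaged inequality, we find a polynomial $Q$ of degree at most $D$ with $\|g-Q\|_J\lesssim\mathcal E$. The mean of $|Q|$ over $[1-D^2\delta,1]$ is then $\lesssim\mathcal E$. By (A.3), so is its supremum on that interval. By (A.2), passing from that interval to $y$ costs a factor of at most $e^2$. This proves (C.2).

Now apply (A.1) on the span of the zooms of $f$, with the restriction map into $L^1(W)$. Take $\pi(g)$ to be the infimum of $\sum_k|c_k|$ over all representations of $g$. We obtain $\kappa$ satisfying (C.1) and $\|\kappa\|_\infty\lesssim\Lambda/\delta$.

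Finally, the zooms with $u=0$ show that $|1-\int_W\kappa|\,\|f\|_\infty\lesssim r\delta$. Adding the constant $(1-\int_W\kappa)/|W|$ to $\kappa$ therefore preserves both bounds and makes its integral one. ∎

**Proof of Proposition 1.** Put $G(t)=\int_1^tg$. Since $|g|\le2$ and $|g'|\le2$, the Riemann sum of $g$ over any subinterval of $[0,1]$ has error at most $C/n$. The hypothesis therefore gives

$$|G(t)-G(s)|\lesssim\sqrt{|t-s|/n},\qquad s,t\in[0,1].\tag{C.3}$$

For $|t-s|<1/n$, this follows directly from $|g|\le2$.

Write $\Omega_{\theta_r}=[x-\lambda,x]$, so that $\lambda$ is of order $\max(\delta,h)/D$. We will show that

$$|G(y)|\lesssim\Lambda r\lambda^2\quad\text{for }x-\lambda\le y\le x-\lambda/D^2.\tag{C.4}$$

For $y\le1$, this follows from (C.3), because $\sqrt{\lambda/n}=rh^{3/2}\lambda^{1/2}\lesssim r\lambda^2$.

Now let $y>1$. Then $\delta>\lambda/D^2$, which implies $h\lesssim\delta$ and $\delta\ge1/n$. Also $\lambda/D^2\ge2\eta\delta$ for $n\ge n_0$. Hence Lemma 3 provides functions $\kappa_1$ and $\kappa_2$ for $f_1$ and $f_2$.

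*Step 1: merging the two forecasters.* Define the error functionals

$$L_k\varphi=\varphi(y)-\int_W\kappa_k\varphi,\qquad k=1,2.$$

Both annihilate constants. For a continuous function $f$, let

$$\bar f(s,t)=\int_0^1f\big(t+u(s-t)\big)\,du$$

be its mean between $s$ and $t$. With superscripts indicating the variable on which a functional acts, put

$$\mathcal Q(f)=L_1^sL_2^t\big[(t-y)\bar f(s,t)\big]=L_1^sL_2^t\big[(s-y)\bar f(s,t)\big].\tag{C.5}$$

The two expressions agree. Indeed, $(t-s)\bar f(s,t)=\int_s^tf$ is a function of $t$ minus a function of $s$, and $L_1^sL_2^t$ annihilates both.

For fixed $t$, the function $\bar f_1(\cdot,t)$ is an average of zooms of $f_1$. By (C.1), $|L_1^s\bar f_1(s,t)|\lesssim r\delta$. The first expression in (C.5) then gives

$$|\mathcal Q(f_1)|\lesssim r\delta\int_W|t-y|\,|\kappa_2(t)|\,dt\lesssim\Lambda r\delta^2.$$

Since $\bar f_2$ is symmetric, the second expression gives the same bound for $f_2$. Hence

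$$|\mathcal Q(g)|\lesssim\Lambda r\delta^2.\tag{C.6}$$

*Step 2: recovering $G(y)$.* Expand the first expression in (C.5), using $(t-y)\bar g(y,t)=G(t)-G(y)$ and $\int_W\kappa_2=1$. This yields

$$\mathcal Q(g)=G(y)-\int_W\kappa_2G+\iint_{W^2}\kappa_1(s)\kappa_2(t)(t-y)\bar g(s,t)\,ds\,dt.$$

Both integrals involve $g$ only on $[0,1]$. By (C.3), the first is $\lesssim\Lambda\sqrt{\delta/n}$ in absolute value. The second is

$$\lesssim\frac{\Lambda^2}{\delta}\iint_{W^2}(n|t-s|)^{-1/2}\,ds\,dt\lesssim\Lambda^2\sqrt{\delta/n}.$$

Since $h\lesssim\delta$, we have $\Lambda\sqrt{\delta/n}=rh^{3/2}\delta^{1/2}+r\delta^2\lesssim r\delta^2$. Together with (C.6), this gives $|G(y)|\lesssim\Lambda r\delta^2$. As $\delta\lesssim\lambda$, (C.4) follows.

*Step 3: differentiating twice.* By Lemma 2, $G''=f_1'-f_2'$ is within $CDr$ of a polynomial of degree less than $D$ on $[x-\lambda,x]$. Hence there is a polynomial $Q$ of degree at most $D+1$ such that, on this interval,

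$$|G''-Q''|\le CDr,\qquad|G-Q|\le CDr\lambda^2.$$

By (C.4) and the Chebyshev inequality in (A.2), $|Q|\lesssim\Lambda r\lambda^2$ on all of $[x-\lambda,x]$. Two applications of Markov's inequality give $|Q''(x)|\lesssim\Lambda r$. Therefore $|g'(x)|\lesssim\Lambda r$. ∎

**Proof of Theorem 2.** Let $r$ be the smallest level with $r^2\ge R_n(m)$, so that $r^2\le4R_n(m)$. By a union bound, $m$ is feasible with probability at least $1-2n^2e^{-2D}\ge1-2n^{-4}$.

On this event, the selected level is at most $r$. Thus $m$ and $\hat f$ both belong to $\mathcal M_r$, and (5) shows that their difference satisfies the hypothesis of Proposition 1. The squared error is then $\lesssim\Lambda^2r^2\le2r^2(1+n\delta^3r^2)$. On the complementary event it is at most $4$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Put $r=\sqrt R$, with $\Lambda$ as in (4). The assumptions give $\delta\ge n^{-1/3}$ and $\Lambda\le2(n\delta^3R)^{1/2}\le2\sqrt n$.

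Let $P_p(t)=T_p(2t-1)$. Then $P_p(x)=\cosh(p\vartheta)$, where $\vartheta=2\operatorname{arsinh}\sqrt\delta\in[\sqrt\delta,\log6]$. Let $p$ be the smallest integer with $P_p(x)\ge D^3\Lambda$. For $n\ge n_0$,

$$p\le D\delta^{-1/2},\qquad P_p(x)\le6D^3\Lambda,\qquad n\ge8p^2.$$

On $[0,1]$ we have $|P_p'|\le P_p'(1)=2p^2$. Since $P_p$ is convex on $[1,x]$,

$$P_p'(x)\ge\frac{D^3\Lambda-1}\delta\ge\max\Big\{2P_p'(1),\frac\Lambda\delta\Big\}.\tag{D.1}$$

Set $a=\min\{r\delta,1/(2P_p'(x))\}$ and $L=4p^4a$, so that $L\lesssim r/\delta$. Let $f_2=aP_p$. Let $f_1$ equal $f_2$ on $[0,1]$ and follow its tangent line beyond $1$.

Both derivatives are bounded by $1/2$, and both functions are bounded by $a+1/2\le1$. By Markov's inequality, $f_1'$ is $L$-Lipschitz. Thus $f_k\in\mathcal F_k$ for $k=1,2$. The two functions agree on the design, while (D.1) gives

$$f_2'(x)-f_1'(x)\ge\tfrac12aP_p'(x)\ge\tfrac14\min(1,r\Lambda).$$

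Since $r^2\Lambda^2\ge n\delta^3R^2$, the two-point bound proves the lower bound.

On $\mathcal F_1$, fit a line on $[1-\delta,1]$. By (A.4), $\|w\|_2^2\le C/(n\delta^3)\le CR$ and $\|w\|_1\le C/\delta$. A Taylor expansion at $1$ bounds the bias by $CL\delta\lesssim r$.

On $\mathcal F_2$, the fit of order $p$ on $[0,1]$ is unbiased. By (A.4), its variance is at most $Cp^6P_p(x)^2/n\lesssim\Lambda^2/(n\delta^3)\le4R$. ∎

**Proof of Corollary 1.** By Lemma 1, $R_n(m)\le CR$ on $\mathcal S_n(R)$. The upper bound follows from Theorems 1 and 2 and the fact that both estimators lie in $[-1,1]$.

The class $\{m\in\mathcal M:|m'|\le\sqrt R\}$ has minimax risk at most $R$. It contains pairs $\pm f$ with $f'(x)=\sqrt R$ and arbitrarily small supremum norm. Hence $\mathrm{Risk}_n(\mathcal S_n(R))\ge cR$.

Let $K_n\ge1$ be the logarithmic factor in the risk bounds of Theorem 3. If $n\delta^3R\le K_n$, the bound $cR$ suffices. Otherwise, apply Theorem 3 with $R/K_n$ in place of $R$. This gives

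$$\mathrm{Risk}_n(\mathcal S_n(R))\ge\tfrac1{64}\min\{1,n\delta^3R^2/K_n^2\},$$

which also proves the assertion for $\gamma<1/2$. ∎

## Appendix E. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** We construct the classes in stages. Stage $j$ imposes one positive derivative bound on each class and produces two polynomials. Choose $k_j\ge2$ larger than all derivative orders and polynomial degrees used in earlier stages. In the following, $n\to\infty$ with $k_j$ fixed.

Take $p$ and $f_2=aP_p$ from the proof of Theorem 3, with $R=r^2=n^{-\gamma}$. Since $\gamma>1/2$, we have $a=r\delta$ for large $n$, and so $f_2'(x)\ge r\Lambda$. By Markov's inequality, the derivatives of $f_2$ of orders $0,\dots,k_j$ are at most $rn^{o(1)}$ on $[0,1]$. On $\Omega$ they are at most $r\Lambda n^{o(1)}=o(1)$.

Continue the restriction of $f_2$ to $[0,1]$ beyond $1$ by its Taylor polynomial of degree $k_j$. Let $f_1$ be a polynomial within $1/n$ of this function in $C^{k_j}(\Omega)$. Its derivatives of orders $0,\dots,k_j$ are at most $rn^{o(1)}$ on $\Omega$. Impose the constraints

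$$\|m^{(k_j)}\|_\infty\le\|f_1^{(k_j)}\|_\infty+1/n\ \text{ on }\mathcal F_1,\qquad\|m^{(p+1)}\|_\infty\le1/n\ \text{ on }\mathcal F_2.\tag{E.1}$$

By Taylor's formula at $1$, a least squares forecast of order $q$ on $[0,1]$ has absolute bias at most $(1+\sqrt n\|w\|_2)\|m^{(q+1)}\|_\infty$. Apply this and (A.4), with $q=k_j-1$ and with $q=p$. Each constraint in (E.1) then guarantees a risk of at most $n^{-\gamma+o(1)}$.

Choose $n=n_j>n_{j-1}$ so large that:

- both risks are at most $n^{-\gamma+1/j}$, and $p>k_j$;
- $f_1$ and $f_2$ belong to $\mathcal M$ and satisfy all earlier constraints;
- $|f_1'(x)-f_2'(x)|\ge r\Lambda/2$ and $1/n\le4\sigma^2$.

Let $\mathcal F_k$ consist of the functions in $\mathcal M\cap C^\infty$ that satisfy its constraints from all stages. The polynomials of stage $j$ satisfy every later constraint, because the corresponding derivatives vanish. Hence $f_k\in\mathcal F_k$. They differ by at most $1/n_j$ on $[0,1]$, so the two-point bound gives

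$$\mathrm{Risk}_{n_j}(\mathcal F_1\cup\mathcal F_2)\ge cr^2\Lambda^2\ge c\delta^3n_j^{1-2\gamma}.\qquad∎$$

**Proof of Theorem 5.** Put $U=U_1\cap U_2$. In this proof, constants may depend on the domains and on $x$.

*Upper bound.* Both classes are contained in $\mathcal A(U)$. Let $m\in\mathcal A(U)$ satisfy $\sum_im(x_i)^2\le\sigma^2$. The domain $U$ contains an ellipse with foci $0$ and $1$. Hence, on $[0,1]$, $m$ is within $1/n$ of a polynomial of degree $O(\log n)$. By (A.3), $\|m\|_{[0,1]}\le Cn^{-1/2}\log n$.

The maximum principle for $\log|m|$ gives $|m(z)|\le\|m\|_{[0,1]}^{\phi_U(z)}$. Cauchy's estimate on the circle of radius $1/\log n$ about $x$ then yields $|m'(x)|\le n^{-\gamma(U)/2+o(1)}$. Lemma 1 gives the upper bound.

*Lower bound.* Let $U'$ be the dilation of $U$ about $1/2$ by a factor $1+\varepsilon$. Let $\zeta$ map $U'\setminus[0,1]$ conformally onto an annulus $\{1<|\zeta|<\varrho\}$, with the slit corresponding to the unit circle and $\zeta(x)>0$. By uniqueness, $\zeta(\bar z)=\overline{\zeta(z)}$. Also $\zeta(x)=\varrho^{1-\gamma(U')}$. Define

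$$g=\tfrac12\varrho^{-N}(\zeta^N+\zeta^{-N}),$$

where $N$ is the least integer with $\varrho^{-N}\le\sigma n^{-1/2}$.

The boundary values of $g$ on the two sides of the slit agree, so $g$ is holomorphic on $U'$. It satisfies $|g|\le1$ on $U'$ and $|g|\le\sigma n^{-1/2}$ on $[0,1]$. Since $\zeta'(x)\ne0$, we also have $|g'(x)|\ge cn^{-\gamma(U')/2}$.

We split $g$ by the standard solution of the Cousin problem [21, Chapter 1]. The compact sets $\overline{U_1}\setminus U'$ and $\overline{U_2}\setminus U'$ are disjoint, because convexity gives $\overline{U_1}\cap\overline{U_2}=\overline U\subset U'$. Choose a smooth function $\chi$ that equals $0$ near the first set and $1$ near the second.

Let $v$ be the Cauchy transform of the restriction of $g\,\bar\partial\chi$ to $(U_1\cup U_2)\cap U'$. It is bounded independently of $n$. The functions

$$f_1=\chi g-v,\qquad f_2=(\chi-1)g-v,$$

with the products extended by zero, are holomorphic on $U_1$ and $U_2$, respectively. They are bounded independently of $n$, and $f_1-f_2=g$ on $U$.

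Replace each $f_k(z)$ by $\{f_k(z)+\overline{f_k(\bar z)}\}/2$, and multiply both by a small constant. Then $f_k\in\mathcal A(U_k)$, and the two-point bound gives a risk of at least $cn^{-\gamma(U')}$.

It remains to let $\varepsilon\to0$. Comparing $\phi_{U'}$ with the distance to a supporting line of $U'$ shows that $\phi_{U'}\le C\varepsilon$ on $\partial U$, with $C$ independent of $\varepsilon$. By the maximum principle, $\gamma(U')\le\gamma(U)+C\varepsilon$. This proves the lower bound.

*Strict inequality.* If $U_1\not\subset U_2$, then $\partial U$ contains a point of $U_1$. At that point, $\phi_{U_1}>0=\phi_U$. The strong maximum principle on the connected set $U\setminus[0,1]$ gives $\gamma(U_1)>\gamma(U)$. The same argument applies to $U_2$. ∎
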